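# The Shadow Price of Globalized Robustness in Multistage Optimization

Claude

*Autonomous unpublished manuscript*

We determine the shadow price that globalized distributional robustness requires when decisions are made over many periods. The guarantee covers every distribution of the sample path. Departures from a stagewise independent reference are measured in the ordinary type-1 Wasserstein distance, in which multistage optimal values are not even continuous. We show that, for Lipschitz costs, any slack $\varepsilon>0$ per period in the target buys a finite price that is independent of the horizon. The least price that works for all such problems is the product of two one-period information quantities. This characterization holds up to constants when the quantities decay polynomially, and up to a logarithm for every bounded support. The price is attained by feeding randomly blurred observations to the nominal policy. For a reference with a density, the price has order $\varepsilon^{-2}$, and an ambiguity radius of $\delta$ per period costs order $\delta^{1/3}$ per period. For a finite scenario set, we find the exact asymptotic price.

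*Key words*: globalized robustness; multistage stochastic programming; Wasserstein distance; rate–distortion theory.

## 1. Introduction

*Globalized robust optimization* (Ben-Tal et al. 2006) and *robust satisficing* (Long et al. 2023) let performance deteriorate in proportion to the error in the model. Liu et al. (2023) combine this idea with distributional robustness. Their counterpart meets a target throughout an ambiguity set, and elsewhere misses it by at most $\gamma$ times the distance to that set. They interpret $\gamma$ as a *shadow price of globalized robustness*, treat static and two-stage problems, and leave its calibration open.

With two stages, the Lipschitz constant of the cost is always a sufficient price. With more stages, it is unclear whether any price works for long horizons. A small change in an early observation can correlate it with the future, so optimal values are discontinuous in the Wasserstein distance (Heitsch et al. 2006). The usual remedy is the larger *nested distance* (Pflug and Pichler 2012), which leads to dynamic programming reformulations (Gao et al. 2024). A globalized guarantee in a larger distance is, however, a weaker guarantee.

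Less is known about the ordinary distance. Bertsimas et al. (2023) give asymptotic guarantees for type-$\infty$ balls. The closest quantitative results bound the nested distance by a power of the ordinary one. Blanchet et al. (2024) obtain the power $1/2$ for laws with Lipschitz kernels, and Acciaio et al. (2025) obtain sharp powers for Sobolev densities. These bounds require regularity of both laws, and their constants depend on the horizon. A globalized guarantee must hold for every law.

We ask which price suffices for all laws and all horizons, and whether any policy can do better. Our contributions are the following.

1. We characterize the least price through two functions of the one-period reference: a slope from rate–distortion theory and the net value of foresight (Theorem 1). For every reference, the lower bound applies to convex problems, even if the decision maker knows the perturbed law.
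2. We attain the upper bound by blurring each observation and then following the nominal policy. The blurring depends on neither the cost nor the horizon, and no robust multistage program has to be solved.
3. For references with a density, we find the worst-case cost of every small radius and large price, up to absolute constants. The sharp horizon-free stability exponent is $1/3$ (Theorem 2). For finite scenario sets, we find the price with its exact leading constant (Theorem 3).
4. We extend the upper bound to weakly dependent references (Theorem 4).

Our tools have earlier sources. Smoothing is used by Blanchet et al. (2024) and, to certify policies, by Kumar et al. (2022). Polyanskiy and Wu (2016) control entropy by transport after adding noise. Marton (1996) and Backhoff-Veraguas et al. (2017) control sequential transport by entropy. Our blurring is the classical rate–distortion test channel (Berger 1971), whose privacy property was noted by Mir (2013). Our lower bound adapts information hiding (Gel'fand and Pinsker 1980, Wang and Moulin 2008) and soft covering (Wyner 1975, Cuff 2013). To our knowledge, the characterization and its lower bound are new.

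Section 2 sets up the model, Section 3 determines the price, and Section 4 treats dependent references. The proofs are in the e-companion.

**Notation.** We fix any norm on $\mathbb R^I$. For sequences of equal length, $d(\xi,\zeta)=\sum_t\|\xi_t-\zeta_t\|$, and $d_{\rm W}$ is the associated type-1 Wasserstein distance. The set $\mathcal P(A)$ contains the distributions on $A$ with finite mean. We write $\rm KL$, $\rm MI$ and $H$ for relative entropy, mutual information and entropy, in nats.

## 2. Model

Let $\Xi\subseteq\mathbb R^I$ be closed and let $\mu\in\mathcal P(\Xi)$. A *problem* consists of:

- a horizon $T$;
- a nonempty compact set $\mathcal X$ of finite-dimensional decisions $x=(x_0,\dots,x_T)$;
- a continuous cost $f:\mathcal X\times\mathbb R^{IT}\to\mathbb R$ with $|f(x,\xi)-f(x,\zeta)|\le d(\xi,\zeta)$.

The problem is *convex* if $\mathcal X$ is convex and $f$ is convex in $x$. The unit Lipschitz constant is a normalization. In a multiperiod version of the lot-sizing problem of Liu et al. (2023), with orders and carried stock as decisions, the constant under the $L_1$-norm is the largest emergency order cost.

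A *policy* chooses $x_t$ from $\xi_1,\dots,\xi_t$ and a private random seed independent of $\xi$, so that $x\in\mathcal X$. Let $V(\mathbb P)$ be the infimum of $\mathbb E_{\mathbb P}[f(x,\xi)]$ over policies. The reference is $\hat{\mathbb P}=\mu^{T}$, and $\mathcal F_{\rm W}(\theta)$ is the Wasserstein ball of radius $\theta$ around it. The globalized multistage model is

$$
\tau(\theta,\gamma)=\inf\Big\{\tau \;\Big|\; \exists\text{ policy}:\ \mathbb E_{\mathbb P}[f(x,\xi)]\le\tau+\gamma\min_{\mathbb Q\in\mathcal F_{\rm W}(\theta)}d_{\rm W}(\mathbb P,\mathbb Q)\quad\forall\,\mathbb P\in\mathcal P(\Xi^T)\Big\}. \tag{1}
$$

**Observation 1.** *The minimum in* (1) *equals $(d_{\rm W}(\mathbb P,\hat{\mathbb P})-\theta)^+$. The triangle inequality gives one direction, and mixing $\mathbb P$ with $\hat{\mathbb P}$ gives the other.*

**Observation 2.** *Model* (1) *is multistage robust satisficing when $\theta=0$, and multistage Wasserstein distributionally robust optimization when $\gamma=\infty$.*

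For a slack $\varepsilon>0$, define the *shadow price* $\Gamma(\varepsilon)$ as the infimum of all $\gamma\ge0$ such that every problem has a policy with

$$
\mathbb E_{\mathbb P}[f(x,\xi)]\le V(\hat{\mathbb P})+\varepsilon T+\gamma\, d_{\rm W}(\mathbb P,\hat{\mathbb P})\qquad\forall\,\mathbb P\in\mathcal P(\Xi^T). \tag{2}
$$

When $T=1$, the nominal solution satisfies (2) with $\varepsilon=0$ and $\gamma=1$. Two examples show what changes with more periods. In both, $\mu$ is uniform on $\{\pm r\}\times\{\pm1\}$, and the norm is the $L_1$-norm.

**Example 1 (The nominal policy is fragile).** Let $T=2$. Choose $x\in[-1,1]$ after the first period and pay $x(\xi_{2,2}-\xi_{1,1})$. The unique nominal solution is $x=\operatorname{sign}\xi_{1,1}$. Replacing $\xi_{1,1}$ by $r\xi_{2,2}$ moves the law by at most $r$ and raises the expected cost of this policy by $1$.

**Example 2 (Every policy can be fragile).** Let $m\ge3$ be odd, $n=\lceil16\ln m\rceil$ and $T=2mn$. Arrange the first coordinates from the first $mn$ periods in an $m\times n$ table $X$. Sum the second coordinates from the remaining periods in groups of $m$ to obtain $Z_1,\dots,Z_n$. Take $r=\mathbb E|Z_1|/m$, so that $r^2\ge1/(2m)$ by Khintchine's inequality. After seeing $X$, choose $x\in[-1,1]^{m\times n}$ and pay

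$$
\sum_{i,s}|rx_{is}-X_{is}|+\max_i\sum_s x_{is}Z_s .
$$

The choice $x=X/r$ gives $V(\hat{\mathbb P})\le\sqrt{2mn\ln m}\le rmn/2$.

Now obtain $\mathbb P$ by overwriting one uniformly chosen row of $X$ with $(r\operatorname{sign}Z_s)_s$. The table remains uniform, and it is independent of the row index and of $(|Z_s|)_s$. Bound the maximum below by the overwritten row. Every policy then pays at least $\sum_{i,s}\mathbb E[|rx_{is}-X_{is}|+x_{is}X_{is}]=rmn$. Hence

$$
V(\mathbb P)-V(\hat{\mathbb P})\ge rT/4,\qquad\text{although}\qquad d_{\rm W}(\mathbb P,\hat{\mathbb P})\le rn\le r^3T .
$$

## 3. The Shadow Price and Its Calibration

### 3.1. Characterization: Blurring Times Foresight

For $\lambda>0$ and a probability measure $q$ on $\mathbb R^I$, let

$$
j^q_\lambda(\xi)=-\ln\int e^{-\lambda\|\xi-u\|}\,q({\rm d}u),\qquad \Psi(\lambda)=\inf_q\int j_\lambda^q\,{\rm d}\mu .
$$

This one-period convex program is the Lagrangian form of the rate–distortion problem. We define

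$$
\alpha(\lambda)=\frac{\Psi(\lambda)-\Psi(\lambda/2)}{\lambda/2},\qquad
\beta(p)=\sup_{(Z,Y):\,Y\sim\mu}\Big\{\mathbb E\,d_{\rm W}\big({\rm law}(Y\mid Z),\mu\big)-p\,{\rm MI}(Z;Y)\Big\}.
$$

The *cost of blurring* $\alpha(\lambda)$ measures the precision lost when a unit perturbation may transmit only about $\lambda$ nats. The *net value of foresight* $\beta(p)$ is the largest shift that a signal can induce in the next observation, when each nat is charged $p$. For bounded support, let $D$ be the diameter of the support of $\mu$, and let

$$
v=\sup\{{\rm Var}_\mu(\varphi)\mid\varphi\text{ is 1-Lipschitz}\}.
$$

**Lemma 1.** *(i) The functions $\alpha$ and $\beta$ are finite, nonnegative, continuous and nonincreasing on $(0,\infty)$, and they vanish at infinity.*

*(ii) Replacing $\mu$ by $\nu$ changes $\alpha$ by at most $3d_{\rm W}(\mu,\nu)$ and $\beta$ by at most $2d_{\rm W}(\mu,\nu)$.*

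*(iii) We have $\alpha(\lambda)\le 2I\ln3/\lambda$. For bounded support, $\beta(p)\le D^2/(8p)$, and $p\beta(p)\to v/2$ as $p\to\infty$.*

Put $\lambda_\varepsilon=\inf\{\lambda>0\mid\alpha(\lambda)\le\varepsilon\}$ and $p_\varepsilon=\inf\{p>0\mid\beta(p)\le\varepsilon\}$.

**Theorem 1 (Shadow price).** *For every $\mu\in\mathcal P(\Xi)$ and $\varepsilon>0$,*

$$
\Gamma(4\varepsilon)\le 7+2\lambda_\varepsilon p_\varepsilon .
$$

*Suppose $\lambda_\varepsilon p_\varepsilon\ge1$. Let $K$ be the least positive integer with $\alpha(2^K\lambda_\varepsilon)\le\varepsilon/2$ and $\beta(2^Kp_\varepsilon)\le\varepsilon/2$. Then, even if only convex problems are considered,*

$$
\Gamma\Big(\frac{\varepsilon}{40K}\Big)\ge\frac{\lambda_\varepsilon p_\varepsilon}{18K}.
$$

*For bounded support, $K\le\log_2(3ID^2/\varepsilon^2)$.*

The price is thus the information transmitted per unit of transport, multiplied by the cost per unit of information. The number $K$ stays bounded whenever a fixed dilation of the argument halves both $\alpha$ and $\beta$.

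### 3.2. A Policy That Attains the Upper Bound

Let $x^\star$ be the nominal dynamic programming policy, which is defined on all histories. Given $\lambda,\eta>0$, choose $q$ with $\int j_\lambda^q\,{\rm d}\mu\le\Psi(\lambda)+\lambda\eta/2$. The *blurred policy* observes $\xi_t$ and uses fresh randomness to draw

$$
U_t\sim\Phi({\rm d}u\mid\xi_t)\propto e^{-\lambda\|\xi_t-u\|}q({\rm d}u).
$$

It then plays $x_t^\star(U_1,\dots,U_t)$.

**Proposition 1.** *For every problem, every $p>0$ and every $\mathbb P\in\mathcal P(\Xi^T)$, the blurred policy satisfies*

$$
\mathbb E_{\mathbb P}[f(x,\xi)]\le V(\hat{\mathbb P})+\big(2\alpha(\lambda)+\beta(p)+2\eta\big)T+(7+2\lambda p)\,d_{\rm W}(\mathbb P,\hat{\mathbb P}).
$$

**Remark 1.** In a convex problem, the conditional mean of the decision given $\xi$ is a deterministic policy. By Jensen's inequality, it satisfies the same bound.

### 3.3. A Lower Bound for All Policies

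Example 2 uses a specially chosen reference. A similar construction is available for every reference.

**Proposition 2.** *Let $\lambda p\ge1$, and suppose that $\Delta_\alpha=\alpha(\lambda/2)-\alpha(\lambda)$ and $\Delta_\beta=\beta(p)-\beta(2p)$ are positive. Then there are a convex problem and a law $\mathbb P\in\mathcal P(\Xi^T)$ such that*

$$
V(\mathbb P)-V(\hat{\mathbb P})\ \ge\ \max\Big\{\frac{\min\{\Delta_\alpha,\Delta_\beta\}}{10}\,T,\ \ \frac{\lambda p\,\Delta_\alpha}{9\,\alpha(\lambda/2)}\,d_{\rm W}(\mathbb P,\hat{\mathbb P})\Big\}.
$$

The construction hides a message about the future in one of about $\lambda p$ blocks of observations, without changing the joint law of these blocks. The perturbation pays for one block, whereas the decision maker must protect all of them.

### 3.4. Calibration

**Theorem 2 (Densities).** *There are absolute constants $c,C>0$ such that the following holds whenever $\mu$ has a bounded density and bounded support.*

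*(i) For all sufficiently small $\varepsilon>0$,*

$$
c\,\frac{Iv}{\varepsilon^2}\le\Gamma(\varepsilon)\le C\,\frac{Iv}{\varepsilon^2}.
$$

*(ii) Let $\mathcal E(\delta,\gamma)$ be the supremum of $(\tau(\delta T,\gamma)-V(\hat{\mathbb P}))/T$ over all problems. For all sufficiently small $\delta\ge0$ and sufficiently large $\gamma\le\infty$,*

$$
c\Big[(Iv\delta)^{1/3}+(Iv/\gamma)^{1/2}\Big]\le\mathcal E(\delta,\gamma)\le C\Big[(Iv\delta)^{1/3}+(Iv/\gamma)^{1/2}\Big].
$$

*The thresholds on $\varepsilon$, $\delta$ and $\gamma$ may depend on $\mu$ and the norm.*

Part (ii) gives a rule for choosing the price. At radius $\delta$ per period, the choice $\gamma=(Iv/\delta^2)^{1/3}$ globalizes the guarantee without changing the order of the worst-case excess cost. Any price of smaller order increases that order.

**Theorem 3 (Finite scenario sets).** *Let $\mu$ be supported on finitely many points, at least two, with minimum separation $r$. If $\Xi$ is the support of $\mu$, then*

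$$
\Gamma(\varepsilon)=(1+o(1))\,\frac{v\ln(1/\varepsilon)}{2r\varepsilon}\qquad\text{as }\varepsilon\to0 .
$$

*For any larger $\Xi$, the price lies between $1-o(1)$ and $2+o(1)$ times this expression.*

## 4. Extension to Dependent References

Now let $\hat{\mathbb P}$ have conditional laws $\hat{\mathbb P}_t(\cdot\mid\xi_{<t})$, defined for all histories in $\mathbb R^{I(t-1)}$ and supported on a common set of diameter $D$. Assume that

$$
d_{\rm W}\big(\hat{\mathbb P}_t(\cdot\mid\xi_{<t}),\hat{\mathbb P}_t(\cdot\mid\zeta_{<t})\big)\le\sum_{s<t}\kappa_{ts}\|\xi_s-\zeta_s\|,\qquad\sum_{t>s}\kappa_{ts}\le\kappa<1, \tag{3}
$$

with $\kappa_{ts}\ge0$. Contractive Markov chains satisfy (3).

**Theorem 4.** *Under* (3)*, for every problem and every $0<\varepsilon\le D/2$, adding suitable independent noise to the observations and following the nominal policy achieves* (2) *with*

$$
\gamma=\frac{5\,ID^2}{2(1-\kappa)^3\varepsilon^2}.
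$$

By Theorem 2, the exponent of $\varepsilon$ cannot be improved, even when $\kappa=0$.

## 5. Conclusion

Globalized robustness in the ordinary Wasserstein distance is achievable over arbitrarily long horizons. Its price is determined by the one-period reference, and a modification of the nominal policy attains it within the factors in Theorem 1.

Our lower bounds concern the worst Lipschitz problem. The instances have long horizons and long memory, so a particular application may admit a smaller price. We have not determined the price for a fixed state dimension, or whether the factor $K$ can be removed for irregular references.

## References

Acciaio, B., S. Hou, G. Pammer. 2025. Estimating causal distances with non-causal ones. arXiv:2506.22421.

Backhoff-Veraguas, J., M. Beiglböck, Y. Lin, A. Zalashko. 2017. Causal transport in discrete time and applications. *SIAM Journal on Optimization* **27**(4).

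Ben-Tal, A., S. Boyd, A. Nemirovski. 2006. Extending scope of robust optimization: comprehensive robust counterparts of uncertain problems. *Mathematical Programming* **107**(1).

Berger, T. 1971. *Rate Distortion Theory*. Prentice-Hall.

Bertsekas, D., S. Shreve. 1978. *Stochastic Optimal Control: The Discrete Time Case*. Academic Press.

Bertsimas, D., S. Shtern, B. Sturt. 2023. A data-driven approach to multistage stochastic linear optimization. *Management Science* **69**(1).

Blanchet, J., M. Larsson, J. Park, J. Wiesel. 2024. Bounding adapted Wasserstein metrics. arXiv:2407.21492.

Cuff, P. 2013. Distributed channel synthesis. *IEEE Transactions on Information Theory* **59**(11).

Gao, R., R. Arora, Y. Huang. 2024. Data-driven multistage distributionally robust linear optimization with nested distance. arXiv:2407.16346.

Gel'fand, S., M. Pinsker. 1980. Coding for channel with random parameters. *Problems of Control and Information Theory* **9**(1).

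Heitsch, H., W. Römisch, C. Strugarek. 2006. Stability of multistage stochastic programs. *SIAM Journal on Optimization* **17**(2).

Kumar, A., A. Levine, S. Feizi. 2022. Policy smoothing for provably robust reinforcement learning. *International Conference on Learning Representations*.

Liu, F., Z. Chen, S. Wang. 2023. Globalized distributionally robust counterpart. *INFORMS Journal on Computing* **35**(5).

Long, D. Z., M. Sim, M. Zhou. 2023. Robust satisficing. *Operations Research* **71**(1).

Marton, K. 1996. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Annals of Probability* **24**(2).

Mir, D. 2013. Information-theoretic foundations of differential privacy. *Foundations and Practice of Security*. Springer.

Pflug, G., A. Pichler. 2012. A distance for multistage stochastic optimization models. *SIAM Journal on Optimization* **22**(1).

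Polyanskiy, Y., Y. Wu. 2016. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Transactions on Information Theory* **62**(7).

Wang, Y., P. Moulin. 2008. Perfectly secure steganography: capacity, error exponents, and code constructions. *IEEE Transactions on Information Theory* **54**(6).

Wyner, A. 1975. The common information of two dependent random variables. *IEEE Transactions on Information Theory* **21**(2).

# E-Companion

## EC.1. Proofs

We use Kantorovich duality, the standard properties of relative entropy, and the Gibbs formula

$$
\ln\int e^\varphi\,{\rm d}q=\sup_\rho\Big\{\int\varphi\,{\rm d}\rho-{\rm KL}(\rho\|q)\Big\},
$$

whose maximizer is $\rho\propto e^\varphi q$.

**Proof of Lemma 1.** The Gibbs formula gives

$$
\Psi(\lambda)=\inf_{(X,U):\,X\sim\mu}\big\{{\rm MI}(X;U)+\lambda\,\mathbb E\|X-U\|\big\}. \tag{EC.1}
$$

So $\Psi$ is finite, concave and nondecreasing. The function $\beta$ is convex and nonincreasing, and lies between $0$ and $2\int\|\xi\|\,{\rm d}\mu$. This proves (i), apart from the limits. These follow from (ii), (iii) and approximation of $\mu$ by finitely supported laws.

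Since $j^q_\lambda$ is $\lambda$-Lipschitz, (ii) holds for $\alpha$. For $\beta$, take any pair $(Z,U)$ with $U\sim\nu$. Generate $Y\sim\mu$ from $U$ through an optimal coupling, conditionally independently of $Z$. Then ${\rm MI}(Z;Y)\le{\rm MI}(Z;U)$, and the triangle inequality gives

$$
\mathbb E\,d_{\rm W}({\rm law}(U\mid Z),\mu)\le\beta(p)+p\,{\rm MI}(Z;U)+d_{\rm W}(\nu,\mu). \tag{EC.2}
$$

Another triangle inequality and symmetry prove (ii).

For (iii), let $g_\lambda(z)=c_0\lambda^Ie^{-\lambda\|z\|}$, where $c_0$ makes $g_\lambda$ a probability density. For $q'=q*g_{\lambda/2}$, the triangle inequality gives

$$
e^{-j_\lambda^{q'}(\xi)}\ge e^{-j^q_{\lambda/2}(\xi)}\int e^{-\lambda\|z\|}g_{\lambda/2}(z)\,{\rm d}z=3^{-I}e^{-j^q_{\lambda/2}(\xi)} .
$$

Thus $\Psi(\lambda)-\Psi(\lambda/2)\le I\ln3$.

For bounded support, Pinsker's inequality yields $d_{\rm W}(\rho,\mu)\le D\sqrt{{\rm KL}(\rho\|\mu)/2}$, so $\beta(p)\le D^2/(8p)$. If $\varphi$ is 1-Lipschitz and centered under $\mu$, then

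$$
\int\varphi\,{\rm d}\rho-p\,{\rm KL}(\rho\|\mu)\le p\ln\int e^{\varphi/p}\,{\rm d}\mu\le \frac{v}{2p}\,e^{D/p}.
$$

Hence $\beta(p)\le ve^{D/p}/(2p)$. Conversely, let $Z$ be a uniform sign and let ${\rm law}(Y\mid Z)=(1+sZ\varphi)\mu$. As $s\downarrow0$,

$$
\mathbb E\,d_{\rm W}({\rm law}(Y\mid Z),\mu)\ge s\,{\rm Var}_\mu(\varphi),\qquad{\rm MI}(Z;Y)=(1+o(1))\,s^2\,{\rm Var}_\mu(\varphi)/2. \tag{EC.3}
$$

Taking $s=1/p$ completes the proof. $\square$

**Proof of Proposition 1.** Define $Q_T=f$ and

$$
W_t(x_{<t},\xi_{\le t})=\min_{x_t}Q_t(x_{\le t},\xi_{\le t}),\qquad Q_{t-1}=\int W_t\,\mu({\rm d}\xi_t).
$$

The minimum is over those $x_t$ for which $x_{\le t}$ extends to a point of $\mathcal X$. By backward induction, these functions are lower semicontinuous and are 1-Lipschitz in the observations. Borel minimizers exist (Bertsekas and Shreve 1978, Proposition 7.33). They define $x^\star$, and $W_0=V(\hat{\mathbb P})$.

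For any path $u$, let $\varphi_t=W_t(x^\star_{<t}(u),u_{<t},\cdot)$. This 1-Lipschitz function is determined by $u_{<t}$. Telescoping gives

$$
f(x^\star(u),u)-V(\hat{\mathbb P})=\sum_{t=1}^T\Big[\varphi_t(u_t)-\int\varphi_t\,{\rm d}\mu\Big]. \tag{EC.4}
$$

We first analyze a general blurring kernel.

**Lemma EC.1.** *Suppose that, for $\xi\in\Xi$ and $\zeta\in\operatorname{supp}\mu$, a kernel $\Phi$ satisfies*

$$
{\rm KL}\big(\Phi(\cdot\mid\xi)\,\|\,\Phi(\cdot\mid\zeta)\big)\le A\|\xi-\zeta\|,\qquad\int\|\xi-u\|\,\Phi({\rm d}u\mid\xi)\le \bar e(\xi),
$$

*where $\bar e$ is $L$-Lipschitz and $\int \bar e\,{\rm d}\mu\le a$. Then, for every $p>0$, blurring by $\Phi$ and following $x^\star$ achieves* (2) *with $\varepsilon=2a+\beta(p)$ and $\gamma=2L+1+Ap$.*

*Proof of Lemma EC.1.* Let $w=d_{\rm W}(\mathbb P,\hat{\mathbb P})$. Let $U$ be the blurred path when $\xi\sim\mathbb P$, and let $\nu_t$ be the law of $U_t$. An optimal coupling of $\mathbb P$ and $\hat{\mathbb P}$ gives

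$$
\mathbb E\,d(\xi,U)\le aT+Lw,\qquad\sum_td_{\rm W}(\nu_t,\mu)\le aT+(L+1)w .
$$

Under $\hat{\mathbb P}$, the blurred path has a product law $\nu^T$. Apply joint convexity of relative entropy along the same coupling:

$$
\sum_t{\rm MI}(U_{<t};U_t)={\rm KL}\Big({\rm law}(U)\,\Big\|\,\bigotimes_t\nu_t\Big)\le{\rm KL}({\rm law}(U)\,\|\,\nu^T)\le Aw .
$$

This step does not require the coupling to respect time. By (EC.4), and by (EC.2) with $Z=U_{<t}$,

$$
\mathbb E f(x^\star(U),U)-V(\hat{\mathbb P})\le\sum_t\mathbb E\,d_{\rm W}({\rm law}(U_t\mid U_{<t}),\mu)\le(\beta(p)+a)T+(Ap+L+1)w .
$$

Replacing the second argument of $f$ by $\xi$ adds at most $aT+Lw$. $\square$

The kernel in Proposition 1 has density $\exp(j^q_\lambda(\xi)-\lambda\|\xi-u\|)$ with respect to $q$. Its logarithm is $2\lambda$-Lipschitz in $\xi$, so we may take $A=2\lambda$. By Jensen's inequality,

$$
\int\|\xi-u\|\,\Phi({\rm d}u\mid\xi)\le\frac2\lambda\ln\int e^{\lambda\|\xi-u\|/2}\,\Phi({\rm d}u\mid\xi)=\frac2\lambda\big(j_\lambda^q(\xi)-j^q_{\lambda/2}(\xi)\big).
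$$

The right-hand side is 3-Lipschitz. Its mean under $\mu$ is at most $\alpha(\lambda)+\eta$, because $\int j^q_{\lambda/2}\,{\rm d}\mu\ge\Psi(\lambda/2)$. Lemma EC.1 now gives the result. $\square$

**Proof of Proposition 2.** We use two lemmas. The first is the soft-covering bound of Wyner (1975), in the form given by Cuff (2013).

**Lemma EC.2.** *Let $(A,A')$ be finitely valued, and let $\iota$ be the logarithm of its density with respect to the product of its marginals. Let $A_1,\dots,A_M$ be independent copies of $A$. For every real $y$, the expected total variation distance between $M^{-1}\sum_k{\rm law}(A'\mid A=A_k)$ and ${\rm law}(A')$ is at most*

$$
\Pr[\iota(A,A')>y]+\tfrac12\sqrt{e^y/M}.
$$

*Proof of Lemma EC.2.* The mixture has density $M^{-1}\sum_ke^{\iota(A_k,\cdot)}$ with respect to ${\rm law}(A')$, and this density has mean one. Split each term according to whether $\iota>y$. The large part has integrated mean absolute deviation at most $2\Pr[\iota>y]$. The other part has variance at most $e^y/M$ at every point. $\square$

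The second lemma contains the construction.

**Lemma EC.3 (Hiding a message).** *Let $\mu$ have finite support. Let $(U,X,X^\circ)$ and $(Z,Y)$ be finitely valued, where $X$, $X^\circ$ and $Y$ have law $\mu$, and $U\in\mathbb R^I$ has law $q$. Suppose that*

$$
b={\rm MI}(U;X)-{\rm MI}(U;X^\circ)>0,\qquad h={\rm MI}(Z;Y)>0 .
$$

*For $\lambda,p>0$, put*

$$
B=\mathbb E\,d_{\rm W}({\rm law}(Y\mid Z),\mu),\qquad\sigma={\rm MI}(U;X)+\lambda\mathbb E\|X-U\|-\int j_\lambda^q\,{\rm d}\mu .
$$

*Then there are convex problems and laws $\mathbb P$ on $(\operatorname{supp}\mu)^T$, indexed by $n\to\infty$, with*

$$
\frac Tn\to\lceil\lambda p\rceil+\frac bh,\qquad\frac{d_{\rm W}(\mathbb P,\hat{\mathbb P})}n\le\mathbb E\|X-X^\circ\|+o(1),
$$

$$
\frac{V(\mathbb P)-V(\hat{\mathbb P})}n\ge\frac bh\big(B-\beta(p)\big)-p\sigma-o(1).
$$

*Proof of Lemma EC.3.* Write $R={\rm MI}(U;X)$, $a=\mathbb E\|X-U\|$ and $j=j_\lambda^q$. Set

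$$
m=\lceil\lambda p\rceil,\qquad\ell=\lfloor nb/h\rfloor,\qquad M=\lceil e^{nR+n^{2/3}}\rceil,\qquad T=mn+\ell .
$$

*Step 1: The problem.* For each value $z$ of $Z$, choose a 1-Lipschitz function $\varphi_z$ on $\mathbb R^I$ with

$$
\int\varphi_z\,{\rm d}\mu=0,\qquad\mathbb E[\varphi_z(Y)\mid Z=z]=d_{\rm W}({\rm law}(Y\mid Z=z),\mu).
$$

Draw a random code $(\mathbf u_k,\mathbf z_k)_{k\le M}$ with all letters independent. Each $\mathbf u_k$ has $n$ letters from $q$, and each $\mathbf z_k$ has $\ell$ letters from ${\rm law}(Z)$. Let $S_k(\mathbf y)=\sum_{s\le\ell}\varphi_{z_{ks}}(y_s)$.

Split a path into $m$ blocks $\xi^1,\dots,\xi^m$ of length $n$, followed by a block $\mathbf y$ of length $\ell$. The only decision is a matrix $x\in[0,nD']^{m\times M}$, chosen at time $mn$. Here $D'$ is the largest distance between an atom of $\mu$ and an atom of $q$. The cost is

$$
f=\sum_{i\le m}r_i+\max_{i,k}\{S_k(\mathbf y)-\lambda p\,x_{ik}\},\qquad r_i=\max_k|x_{ik}-d(\xi^i,\mathbf u_k)| .
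$$

It is convex in $x$ and 1-Lipschitz in the path.

*Step 2: The nominal cost.* Let $\psi(y)=\ln\mathbb E\,e^{\varphi_Z(y)/p}$. Given $Y=y$, draw $Z'$ with probabilities proportional to $e^{\varphi_z(y)/p}\Pr[Z=z]$. The Gibbs formula gives

$$
p\int\psi\,{\rm d}\mu\le\mathbb E\,\varphi_{Z'}(Y)-p\,{\rm MI}(Z';Y)\le\beta(p).
$$

The decision $x_{ik}=d(\xi^i,\mathbf u_k)$ costs $F=\max_{i,k}\{S_k(\mathbf y)-\lambda p\,d(\xi^i,\mathbf u_k)\}$. Define

$$
G=\ln(mM)+\sum_{s\le\ell}\psi(y_s)-\min_i\sum_{s\le n}j(\xi^i_s).
$$

Fix the path and bound the maximum in $e^{F/p}$ by a sum. The average of $e^{F/p-G}$ over the code is then at most one, and so is the average of $(F/p-G)^+$. Since $m$ is fixed, the law of large numbers gives

$$
G=\ell\int\psi\,{\rm d}\mu+n(\sigma-\lambda a)+o(n)\qquad\text{in }L^1(\hat{\mathbb P}).
$$

Averaging over both the code and $\hat{\mathbb P}$, we obtain

$$
\mathbb E\big(F-\ell\beta(p)-np\sigma+n\lambda pa\big)^+=o(n). \tag{EC.5}
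$$

*Step 3: The message.* Choose $k^\star$ uniformly from $\{1,\dots,M\}$. Generate the letters of $(\mathbf X,\mathbf X^\circ)$ from ${\rm law}(X,X^\circ\mid U=u_{k^\star s})$, and those of $\mathbf Y$ from ${\rm law}(Y\mid Z=z_{k^\star s})$, all independently given the code and $k^\star$. When the code is averaged out, the sums below have independent, identically distributed, bounded terms. Hence

$$
\mathbb E|S_{k^\star}(\mathbf Y)-\ell B|+\mathbb E|d(\mathbf X,\mathbf u_{k^\star})-na|+\mathbb E\big|d(\mathbf X,\mathbf X^\circ)-n\mathbb E\|X-X^\circ\|\big|=o(n). \tag{EC.6}
$$

Apply Lemma EC.2 to the channels $\mathbf u\mapsto\mathbf X$ and $(\mathbf u,\mathbf z)\mapsto(\mathbf X^\circ,\mathbf Y)$. In each case, $\iota$ is a sum of $O(n)$ independent bounded terms. The two means are $nR$ and $n(R-b)+\ell h\le nR$. Take $y=nR+n^{2/3}/2$ and use Chebyshev's inequality. On average over the code, the conditional laws of $\mathbf X$ and $(\mathbf X^\circ,\mathbf Y)$ are within total variation $o(1)$ of $\mu^n$ and $\mu^{n+\ell}$, respectively.

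All these errors, including those in (EC.5) and (EC.6), are nonnegative. We may therefore fix, for each $n$, one code for which all the estimates hold. By maximal coupling, enlarge the probability space to include

$$
\bar{\mathbf X}\sim\mu^n,\qquad(\bar{\mathbf X}^\circ,\bar{\mathbf Y})\sim\mu^{n+\ell},
$$

which equal $\mathbf X$ and $(\mathbf X^\circ,\mathbf Y)$ with probability $1-o(1)$. All distances are $O(n)$, so these substitutions change expected distances by $o(n)$.

*Step 4: The perturbed law.* Choose $i^\star$ uniformly from $\{1,\dots,m\}$, independently of the above. Put $\bar{\mathbf X}$ in block $i^\star$. Fill the other $m-1$ blocks independently from $\mu^n$, and put $\mathbf Y$ last. Let $\mathbb P$ be the law of this path.

Replacing $(\bar{\mathbf X},\mathbf Y)$ by $(\bar{\mathbf X}^\circ,\bar{\mathbf Y})$ produces a path with law $\hat{\mathbb P}$. With (EC.6), this proves the bound on $d_{\rm W}(\mathbb P,\hat{\mathbb P})$.

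Given $i^\star$, the first $mn$ observations have law $\mu^{mn}$. They are therefore independent of $i^\star$, and so is $(r_1,\dots,r_m)$ under any policy. Since $\lambda p\le m$, we have $\mathbb E[\lambda p\,r_{i^\star}]\le\mathbb E\sum_ir_i$. Keeping only the term $(i^\star,k^\star)$ in the maximum gives

$$
f\ge\sum_ir_i-\lambda p\,r_{i^\star}+S_{k^\star}(\mathbf Y)-\lambda p\,d(\bar{\mathbf X},\mathbf u_{k^\star}).
$$

Thus $V(\mathbb P)\ge\ell B-n\lambda pa-o(n)$. Subtracting the upper bound on $V(\hat{\mathbb P})$ from (EC.5) proves the lemma. $\square$

We now prove Proposition 2, first for finitely supported $\mu$. In this case the optimization problems defining $\Psi$ and $\beta$ have finitely supported solutions, by Carathéodory's theorem. For $\beta$, we maximize the mean of a continuous function over mixtures in a simplex with barycenter $\mu$. For $\Psi$, we optimize over the convex hull of the compact set

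$$
\{(e^{-\lambda\|\xi-u\|})_{\xi\in\operatorname{supp}\mu}\mid u\in\mathbb R^I\}\cup\{0\},
$$

and an optimum puts no weight on $0$.

Let $q$ attain $\Psi(\lambda)$, and generate $U$ from $X\sim\mu$ through its Gibbs kernel. Write $R_1={\rm MI}(U;X)$ and $a_1=\mathbb E\|X-U\|$. Then

$$
\Psi(\lambda)=R_1+\lambda a_1+{\rm KL}({\rm law}(U)\|q).
$$

By (EC.1), $U$ has law $q$, and $\sigma=0$.

In the same way, generate $U_2$ from $X$ at parameter $\lambda/4$, conditionally independently of $U$. Denote its information and distortion by $R_2$ and $a_2$. Draw $X^\circ$ afresh from ${\rm law}(X\mid U_2)$. Then

$$
X^\circ\sim\mu,\qquad\mathbb E\|X-X^\circ\|\le2a_2,\qquad{\rm MI}(U;X^\circ)\le R_2 .
$$

By (EC.1), $a_1$ and $a_2$ are supergradients of $\Psi$ at $\lambda$ and $\lambda/4$. Hence $a_1\le\alpha(\lambda)$ and $a_2\ge\alpha(\lambda/2)$. Optimality at $\lambda/4$ gives $b\ge R_1-R_2\ge\lambda(a_2-a_1)/4$. Consequently,

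$$
b\ge\frac{\lambda\Delta_\alpha}4,\qquad\frac b{a_2}\ge\frac{\lambda\Delta_\alpha}{4\alpha(\lambda/2)} .
$$

Let $(Z,Y)$ attain $\beta(p)$. Then $B-\beta(p)=ph$. Since $\beta(2p)\ge B-2ph$, we also have $ph\ge\Delta_\beta$.

Lemma EC.3 now gives a gap $V(\mathbb P)-V(\hat{\mathbb P})\ge npb-o(n)$. Since $\lceil\lambda p\rceil\le2\lambda p$, the ratios of this gap to $T$ and to $d_{\rm W}(\mathbb P,\hat{\mathbb P})$ are asymptotically at least

$$
\frac1{2\lambda/b+1/(ph)}\ge\frac{\min\{\Delta_\alpha,\Delta_\beta\}}9\qquad\text{and}\qquad\frac{pb}{2a_2}\ge\frac{\lambda p\,\Delta_\alpha}{8\alpha(\lambda/2)} .
$$

For finite support, the proposition therefore holds with $9.5$ and $8.5$ in place of $10$ and $9$.

For general $\mu$, apply this result to a law $\mu'$ with finite support in $\operatorname{supp}\mu$ and $d_{\rm W}(\mu,\mu')\le\eta$. A policy can simulate $\mu'$ from $\mu$ period by period, so $V(\mu^T)\le V((\mu')^T)+\eta T$. Changing the reference to $\mu^T$ thus reduces the gap by at most $\eta T$ and increases the distance by at most $\eta T$. By Lemma 1(ii), the coefficients for $\mu'$ converge to those for $\mu$ as $\eta\to0$. The gap is at least a fixed positive multiple of $T$, so these errors are absorbed when $\eta$ is small. $\square$

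**Proof of Theorem 1.** For the upper bound, apply Proposition 1 with $\eta=\varepsilon/2$, and let $\lambda\downarrow\lambda_\varepsilon$ and $p\downarrow p_\varepsilon$.

Suppose $\lambda_\varepsilon p_\varepsilon\ge1$. By continuity, $\alpha(\lambda_\varepsilon)=\beta(p_\varepsilon)=\varepsilon$. Each function drops by at least $\varepsilon/2$ over $K$ doublings. So there are $\lambda\ge2\lambda_\varepsilon$ and $p\ge p_\varepsilon$ with $\Delta_\alpha,\Delta_\beta\ge\varepsilon/(2K)$ and $\alpha(\lambda/2)\le\varepsilon$. Proposition 2 yields

$$
V(\mathbb P)-V(\hat{\mathbb P})\ge\max\Big\{\frac{\varepsilon T}{20K},\ \frac{\lambda_\varepsilon p_\varepsilon}{9K}\,d_{\rm W}(\mathbb P,\hat{\mathbb P})\Big\}. \tag{EC.7}
$$

A slack of $\varepsilon/(40K)$ covers at most half of this gap. Hence (2) forces $\gamma\ge\lambda_\varepsilon p_\varepsilon/(18K)$.

Finally, because $\lambda_\varepsilon p_\varepsilon\ge1$, both $\lambda_{\varepsilon/2}/\lambda_\varepsilon$ and $p_{\varepsilon/2}/p_\varepsilon$ are at most $\lambda_{\varepsilon/2}\,p_{\varepsilon/2}$. By Lemma 1(iii), this product is at most $ID^2\ln3/\varepsilon^2$. Thus $K\le1+\log_2(ID^2\ln3/\varepsilon^2)\le\log_2(3ID^2/\varepsilon^2)$. $\square$

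**Proof of Theorem 2.** Here $H$ denotes differential entropy. For every $q$,

$$
\int j^q_\lambda\,{\rm d}\mu=\ln(c_0\lambda^I)+H(\mu)+{\rm KL}(\mu\,\|\,q*g_\lambda).
$$

Taking $U$ in (EC.1) to be $X$ plus independent noise with density $g_\lambda$ gives an upper bound. Together,

$$
H(\mu)\le\Psi(\lambda)-\ln(c_0\lambda^I)\le H(\mu*g_\lambda).
$$

The identity $H(\nu)=\int\|\xi\|\,{\rm d}\nu-\ln c_0-{\rm KL}(\nu\|g_1)$ and lower semicontinuity of relative entropy show that $\limsup_{\lambda\to\infty} H(\mu*g_\lambda)\le H(\mu)$. Hence $\alpha(\lambda)\sim2I\ln2/\lambda$. With Lemma 1(iii), this gives $\lambda_\varepsilon p_\varepsilon\sim Iv\ln2/\varepsilon^2$, and $K\le2$ for small $\varepsilon$. Theorem 1 proves (i).

For the upper bound in (ii), part (i) provides an absolute constant $C_1$ such that (2) is achievable at price $t=C_1Iv/\varepsilon^2$. If $t\le\gamma$, then $tw\le t\theta+\gamma(w-\theta)^+$ for every $w\ge0$. By Observation 1, $\mathcal E(\delta,\gamma)\le\varepsilon+t\delta$. Now take

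$$
\varepsilon=\sqrt{C_1}\,\big[(Iv\delta)^{1/3}+(Iv/\gamma)^{1/2}\big].
$$

Then $t\le\gamma$ and $t\delta\le(Iv\delta)^{1/3}$, as required. The case $(\delta,\gamma)=(0,\infty)$ is trivial.

For the lower bound, rescale $\varepsilon$ in (EC.7). For every small $\varepsilon$ there are a problem and a law $\mathbb P$, at distance $w$ from $\hat{\mathbb P}$, whose gap is at least $\max\{\varepsilon T,\ c_1Ivw/\varepsilon^2\}$. Here $c_1>0$ is absolute. Moreover, for every law $\mathbb P'$,

$$
\tau(\theta,\gamma)\ge V(\mathbb P')-\gamma\big(d_{\rm W}(\mathbb P',\hat{\mathbb P})-\theta\big)^+ .
$$

If $\gamma<\infty$, choose $\varepsilon$ with $c_1Iv/\varepsilon^2=2\gamma$, and take $\mathbb P'=\mathbb P$. This gives $\mathcal E(\delta,\gamma)\ge\varepsilon/2$.

If $\delta>0$, choose $\varepsilon=(Iv\delta)^{1/3}$, and take $\mathbb P'=(1-s)\hat{\mathbb P}+s\mathbb P$ with $s=\min\{1,\delta T/w\}$. This law lies in $\mathcal F_{\rm W}(\delta T)$. The function $V$ is concave, being an infimum of linear functions, so $\mathcal E(\delta,\gamma)\ge\min\{1,c_1\}\,\varepsilon$. The two estimates prove (ii). $\square$

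**Proof of Theorem 3.** Let $S=\operatorname{supp}\mu$, let $\mu_{\min}$ be the smallest mass of an atom, and write $L_\varepsilon=\ln(1/\varepsilon)$.

*Upper bound.* Put $\eta=\varepsilon/L_\varepsilon$. Given $\xi$, return the nearest atom with probability $(1-\eta)(1-2\operatorname{dist}(\xi,S)/r)^+$, and otherwise sample from $\mu$. Call this kernel $\Phi$, and let $A_0=\ln(1/(\eta\mu_{\min}))$.

For $\zeta\in S$, every law on $S$ has relative entropy at most $A_0$ with respect to $\Phi(\cdot\mid\zeta)$. If $s=2\|\xi-\zeta\|/r<1$, then $\Phi(\cdot\mid\xi)=(1-s)\Phi(\cdot\mid\zeta)+s\mu$. By convexity, Lemma EC.1 therefore applies with $A=2A_0/r$. If $\Xi=S$, it applies with $A=A_0/r$. In both cases we may take

$$
\bar e(\xi)=\eta D+(1+2D/r)\operatorname{dist}(\xi,S),\qquad a=\eta D=o(\varepsilon).
$$

By Lemma 1(iii), some $p=(1+o(1))v/(2\varepsilon)$ satisfies $2a+\beta(p)\le\varepsilon$. Since $A_0\sim L_\varepsilon$, both upper bounds follow.

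*Lower bound.* We apply Lemma EC.3 with $U=X$. Let $X^\circ=X$, except that mass $\varepsilon L_\varepsilon^2$ is exchanged in each direction between two atoms at distance $r$. Then

$$
\mathbb E\|X-X^\circ\|=2r\varepsilon L_\varepsilon^2,\qquad b=H(X\mid X^\circ)\sim2\varepsilon L_\varepsilon^3 .
$$

Use the pair in (EC.3) with ${\rm Var}_\mu(\varphi)=v$ and $s=2\varepsilon/v$. It has $B\ge2\varepsilon$ and $h\sim2\varepsilon^2/v$, so $b/h\sim vL_\varepsilon^3/\varepsilon$.

Take $p=L_\varepsilon/\varepsilon$ and $\lambda=3L_\varepsilon/r$. Then $\beta(p)=o(\varepsilon)$ and $\lceil\lambda p\rceil=o(b/h)$. Also $p\sigma\to0$, because

$$
\sigma=H(\mu)-\int j_\lambda^\mu\,{\rm d}\mu\le\sum_{\xi\in S}\mu(\xi)\ln\Big(1+\frac{e^{-\lambda r}}{\mu(\xi)}\Big)\le|S|\,\varepsilon^3 .
$$

Insert the resulting instances into (2), and let $n\to\infty$ with $\varepsilon$ fixed. As $\varepsilon\to0$, we obtain

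$$
\Gamma(\varepsilon)\ge\frac{(1-o(1))\,\varepsilon\, b/h}{2r\varepsilon L_\varepsilon^2}=(1-o(1))\,\frac{vL_\varepsilon}{2r\varepsilon}.\qquad\square
$$

**Proof of Theorem 4.** Let $\Lambda=1/(1-\kappa)$. Run the dynamic program with $\hat{\mathbb P}_t(\cdot\mid\xi_{<t})$ in place of $\mu$. By backward induction and (3), the Lipschitz constant of $W_t$ in $\xi_s$, for $s\le t$, is at most $1+\Lambda\sum_{t'>t}\kappa_{t's}\le\Lambda$. As in (EC.4),

$$
G(u):=f(x^\star(u),u)-V(\hat{\mathbb P})=\sum_t\Big[\varphi_t(u_t)-\int\varphi_t\,{\rm d}\hat{\mathbb P}_t(\cdot\mid u_{<t})\Big],
$$

where $\varphi_t$ is $\Lambda$-Lipschitz and determined by $u_{<t}$.

Set $\lambda=10I\Lambda/\varepsilon$ and $\omega=4\varepsilon/(\Lambda D)^2$. Let $U_t=\xi_t+N_t$, where the $N_t$ are independent with density $g_\lambda$. By (3),

$$
G(U)\le\sum_t\Big[\varphi_t(\xi_t)-\int\varphi_t\,{\rm d}\hat{\mathbb P}_t(\cdot\mid\xi_{<t})\Big]+2\Lambda\sum_t\|N_t\| .
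$$

Under $\hat{\mathbb P}$, conditionally on all the noise, the first sum is a martingale. Each increment has conditional range at most $\Lambda D$. For $0\le a\le\lambda/2$, we have $\mathbb Ee^{a\|N_t\|}=(1-a/\lambda)^{-I}\le e^{2Ia/\lambda}$. The value $a=2\omega\Lambda$ lies in this range because $\varepsilon\le D/2$. Hoeffding's lemma therefore gives

$$
\frac1\omega\ln\mathbb E_{\hat{\mathbb P}}\,e^{\omega G(U)}\le T\Big(\frac{\omega\Lambda^2D^2}8+\frac{4I\Lambda}\lambda\Big)=0.9\,\varepsilon T .
$$

Since $\ln g_\lambda$ is $\lambda$-Lipschitz, joint convexity bounds the relative entropy between the laws of $U$ under $\mathbb P$ and under $\hat{\mathbb P}$ by $\lambda\,d_{\rm W}(\mathbb P,\hat{\mathbb P})$. The Gibbs formula yields

$$
\mathbb E_{\mathbb P}\,G(U)\le0.9\,\varepsilon T+(\lambda/\omega)\,d_{\rm W}(\mathbb P,\hat{\mathbb P}).
$$

Evaluating the cost at $\xi$ instead of $U$ adds at most $\sum_t\mathbb E\|N_t\|=TI/\lambda\le0.1\,\varepsilon T$. Finally, $\lambda/\omega=5I\Lambda^3D^2/(2\varepsilon^2)$. $\square$
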